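# Learning Small Confidence Sets for Arbitrary Convex Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Given samples from an arbitrary distribution on $\mathbb R^d$ and a convex body $K$, we seek a set of prescribed coverage whose volume competes with the best scaled translate of $K$. For the unit ball of a general norm, the best known volume ratio was $2^d$. We give an improper learner that, for fixed coverage parameters and every $K$, has ratio $O(e^{\varepsilon d})$ and runs in time $2^{O(\log(2/\varepsilon)/\varepsilon)}\mathrm{poly}(d)$. We prove unconditionally that any learner with oracle access to $K$ needs $2^{\Omega(1/\varepsilon)}$ resources, even after preprocessing $K$. This determines the logarithm of the best polynomial-time ratio to be $d/\log d$, up to a factor $\log\log d$. For explicitly given operator norms and polytopal norms, we obtain ratios $\exp(\tilde O(d^{2/3}))$ and $\mathrm{poly}(d)$.

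## 1 Introduction

Finding a small region that holds most of a distribution is a basic task in support estimation, anomaly detection and robust statistics [Rou85, Pol97, SN06]. When nothing is assumed about the distribution, the natural goal is to compete with the best region of a given shape. We fix a convex body $K$ and compete with its *homothets* $\mu+rK$. The learner must cover probability $1-\alpha$, and the competitor must cover $1-\alpha+\gamma$, where $\gamma$ is a small slack. The computational difficulty lies in deciding which points to leave out.

Gao, Shan, Srinivas and Vijayaraghavan [GSSV25a] showed that *improper* learning, in which the output may have any form, is powerful here. Against Euclidean balls they obtain volume ratio $\exp(\tilde O(\sqrt d))$ in polynomial time. For general shapes they record only the elementary bound, which centers a norm ball of twice the radius at a sample point and has ratio $2^d$. If the output must be a homothet and there is no slack, improving this factor $2$ in radius is NP-hard already for the cube [She15]. Two questions remain. Can an improper learner beat the factor $2$ for every shape? Does the Euclidean guarantee extend to every norm?

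We answer the first question positively and the second negatively, for bodies given by an oracle. The two bounds nearly match.

**Theorem 1.1 (Informal Theorem).** *Let $K$ be a convex body given by a membership oracle.*

- *For every distribution, volume ratio $O(\log(2/\gamma))\,e^{\varepsilon d}$ is achievable in time $(2\alpha/\gamma)^{O(\log(2/\varepsilon)/\varepsilon)}\,\mathrm{poly}(d,1/\gamma)$.*
- *For small $\gamma/\alpha$ and large $d$, ratio $e^{\varepsilon d}$ requires $(\alpha/\gamma)^{\Omega(1/\varepsilon)}$ samples, oracle queries or bits of advice about $K$, even if $K$ is symmetric.*

Thus the factor $2$ in radius can be replaced by $1+o(1)$ for every shape. For fixed $\alpha$ and fixed small $\gamma$, the best polynomial-time volume ratio lies between
$$\exp\big(\Omega(d/\log d)\big)\qquad\text{and}\qquad \exp\big(O(d\log\log d/\log d)\big).$$
Reaching the Euclidean ratio $\exp(\tilde O(\sqrt d))$ for all norms takes $\exp(\tilde\Omega(\sqrt d))$ resources.

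Our second result shows that an explicit description of the norm allows much smaller ratios.

**Theorem 1.2 (Informal Theorem).** *Fix $\gamma$. For every distribution, the following ratios are achievable in time polynomial in $d$ and $m$:*

- *$\exp(\tilde O(d^{2/3}))$, when $\|x\|_K$ is the spectral norm of an $m\times m$ matrix depending linearly on $x$;*
- *$\mathrm{poly}(m,d)$, when $K$ is a symmetric polytope given by $2m$ inequalities.*

**Outline of the paper.** Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 gives the algorithm, formal statements and proof sketches for general bodies. Section 5 treats explicit norms. The remaining proofs are in the appendices.

## 2 Related Work

The statistical theory of minimum-volume sets is developed in [Pol97, SN06]. For Euclidean balls, the core-sets of [BHI02] give a proper learner with ratio $\exp(\tilde O(d/\log d))$. The improper ratio $\exp(\tilde O(\sqrt d))$ of [GSSV25a] is better than our general bounds for that particular shape. The same authors compete with ellipsoids of condition number $\beta$ within $O(\beta)^{\eta d}$, while multiplying the miscoverage by $O(1/\eta)$ [GSSV25b].

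These methods do not give ratio $e^{o(d)}$ for general shapes. Replacing $K$ by an enclosing ellipsoid costs a factor exponential in $d$ already for the cube. Core-sets for containment under homothety can need size linear in $d$, even for symmetric bodies [BK13].

We build on several known ideas.

- Algorithm 1 measures progress by the size of a version space, as the halving algorithm does [Lit88]. It guesses a small subsample free of outliers, as in [KL93, BHI02], and it generalizes by sample compression [LW86].
- Hiding a long spike from an oracle is the standard route to lower bounds for estimating the diameter [BGK+01]. Our spikes must also contain a translate of part of the data, and stay hidden from a learner who sees that data. Our treatment of advice is in the spirit of presampling [Unr07].
- Algorithm 2 gives each point its own parameter inside a common ellipsoid, following [CSV17]. It alternates convex fitting with trimming. We analyze it by comparing each step with a move towards the unknown optimum, as [CKMY21, ADKS22] do for trimmed regression.
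- The polytope algorithm uses Gaussian rounding of a vector program [GW95, KMS98].

## 3 Preliminaries

Let $d\ge2$. We write $|x|$ for the Euclidean norm, $B$ for its unit ball, and $\|x\|_K=\min\{t\ge0:x\in tK\}$. The letters $C,c$ denote absolute constants. The body $K$ satisfies $B\subseteq K\subseteq\kappa B$ for a known $\kappa$. It need not be symmetric unless we say so.

**Definition 3.1 (Learning problem).** Let $0<\gamma<\alpha<1$, and let $D$ be any distribution on $\mathbb R^d$. Let $H^*$ be a smallest homothet $\mu+rK$, $r\ge 0$, with $D(H^*)\ge1-\alpha+\gamma$. It exists by compactness. Put $\mathrm{OPT}=\mathrm{vol}(H^*)$.

A learner receives independent samples from $D$. It outputs a deterministic procedure that decides membership in a set $S$, and this procedure may query $K$. The learner *achieves ratio $\Gamma$* if
$$D(S)\ge1-\alpha\qquad\text{and}\qquad \mathrm{vol}(S)\le\Gamma\cdot\mathrm{OPT}.$$

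**Definition 3.2 (Oracles).** A *membership oracle* reports whether $y\in K$. A *strong oracle* answers two kinds of query. Given a point $y$, it returns the nearest point of $K$. Given a unit vector $u$, it returns the lexicographically first maximizer of $\langle u,\cdot\rangle$ on $K$.

Our general algorithm needs only membership queries, whereas our lower bound allows the strong oracle. We count arithmetic operations on reals, and all procedures are measurable. For the results of Section 5 we follow the usual convention of treating semidefinite programs as exactly solvable.

Let $X$ be the multiset of $n$ samples, and call $I=X\cap H^*$ the *inliers*. A set is *adequate* if it contains at least $(1-\alpha+\gamma/4)n$ samples.

**Lemma 3.3 (Reduction to the sample).** *Suppose every possible output is determined by $s$ sample points, $b$ further bits, and a random seed independent of $X$. If $n\ge C(s\log n+b+1)/\gamma^2$, then with probability $0.98$,*
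$$|I|\ge(1-\alpha+3\gamma/4)n \tag{1}$$
*and every adequate possible output $S$ has $D(S)\ge1-\alpha$.*

All our algorithms first check whether a single point is adequate, and return it if so. We may therefore assume that $I$ has positive diameter. The radius is then chosen from the list
$$\mathcal R_\lambda=\Big\{(1+\lambda)^{-l}|x-x'|\ :\ x\ne x'\in X,\ \ l\in\mathbb Z,\ \ 0\le l\le \tfrac{\log 2\kappa}{\log(1+\lambda)}\Big\}.$$

**Lemma 3.4 (Candidate radii).** *There are $r^*\in\mathcal R_\lambda$ and $\mu$ with $I\subseteq\mu+r^*K$ and $\mathrm{vol}(r^*K)\le e^{\lambda d}\,\mathrm{OPT}$.*

Both lemmas are proved in Appendix C.

## 4 General Convex Bodies

### 4.1 Algorithm

Fix $\varepsilon\in(0,1]$ and put
$$\lambda=\frac\varepsilon3,\qquad k=\Big\lceil\frac4\lambda\log\Big(1+\frac1\lambda\Big)\Big\rceil,\qquad T=\Big\lceil\log_2\frac2\gamma\Big\rceil,\qquad N=\Big\lceil2\Big(\frac{2\alpha}\gamma\Big)^k\log(100T)\Big\rceil .$$

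**Definition 4.1 (Version space).** For a radius $r$ and a nonempty tuple of points $Y$, let
$$\Theta_r(Y)=\{\theta: Y\subseteq\theta+(1+\lambda)rK\},\qquad V_r(Y)=\mathrm{vol}\,\Theta_r(Y).$$

We accept a new point $x$ if adding it to $Y$ does not shrink the version space too much:
$$A_r(Y)=\Big\{x:\ \hat V_r(Y,x)\ \ge\ \tfrac12e^{-\lambda d}\,\hat V_r(Y)>0\Big\}.$$
Here $\hat V_r$ is a randomized estimate of $V_r$, defined in Appendix A.1. Its seed is drawn once and then fixed, so $A_r(Y)$ is a set with a deterministic membership test.

> **Algorithm 1: Greedy covering by version spaces**
>
> **Input:** $X,\alpha,\gamma,\varepsilon$ and an oracle for $K$. **Output:** a set $S$.
>
> 1. Draw the seed of $\hat V$.
> 2. For each $r\in\mathcal R_\lambda$ in increasing order, set $S\leftarrow\emptyset$ and repeat $T$ times:
>    - Let $U=X\setminus S$.
>    - Draw $N$ tuples. For each, draw $k$ independent uniform points of $U$ and keep the first $j$, where $j$ is uniform in $\{1,\dots,k\}$.
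>    - Among these tuples $Y$, choose one maximizing $|A_r(Y)\cap U|$, and add $A_r(Y)$ to $S$.
>    - If $S$ is adequate, return it.

**Theorem 4.2 (Upper bound for every convex body).** *Let $n=\tilde O\big((1/\varepsilon+\log\log4\kappa)/\gamma^2\big)$ be sufficiently large. For every $K$ and $D$, with probability $0.9$, Algorithm 1 achieves ratio $5\lceil\log_2(2/\gamma)\rceil e^{\varepsilon d}$. Its running time is*
$$(2\alpha/\gamma)^{O(\log(2/\varepsilon)/\varepsilon)}\cdot\mathrm{poly}(d,1/\gamma,\log\kappa).$$
*Membership in its output is decided in time $\mathrm{poly}(d,1/\varepsilon,\log(1/\gamma),\log\kappa)$.*

The sample size has no explicit dependence on the dimension.

For the lower bound, say that a learner has *budget $Q$* if each of the following is at most $Q$:

- the number of samples;
- the number of strong-oracle queries made while learning;
- the number of strong-oracle queries made by one membership test of the output;
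- the length in bits of an advice string, which may depend arbitrarily on $K$ but not on $D$.

Computation is unlimited. The advice models arbitrary preprocessing of the shape.

**Theorem 4.3 (Lower bound for general norms).** *There is $c>0$ such that the following holds. Let $\varepsilon\le c$, $\gamma\le c\alpha$, $\alpha+\gamma\le1$ and $d\ge(2/\varepsilon)\log(\alpha/\gamma)$. Suppose a learner achieves ratio $e^{\varepsilon d}$ with probability $2/3$, for every $D$ and every symmetric $K$ with $B\subseteq K\subseteq2\sqrt d\,B$. Then its budget exceeds $(\alpha/\gamma)^{1/(400\varepsilon)}$.*

### 4.2 Proof Sketch

**Accepted sets are always small.** After normalization, $x\mapsto V_r(Y,x)$ is a probability density. It is the law of a uniform point in a random homothet consistent with $Y$. A density cannot be large on a large set, so $A_r(Y)$ is small even when $Y$ contains outliers.

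**A few inliers predict the others.** The version space of one point is a reflected copy of $(1+\lambda)rK$. The version space of any number of inliers still contains a reflected copy of $\lambda rK$. Its log-volume can therefore fall by at most $d\log(1+1/\lambda)$ in total. Over $k$ steps, a typical inlier lowers it by less than $\lambda d$, and such a point is accepted. This argument never estimates the center, which is why the core-set lower bound of [BK13] does not obstruct it.

**The best homothet can be hidden.** Take many random points $z$ in the unit ball and an independent random vector $w$. Select the points that have a slightly negative correlation with $w$. Let $K$ be the symmetric convex hull of a slightly smaller ball and the selected points $z+w$.

In the direction of $z$, the negative correlation pulls $z+w$ back behind the supporting hyperplane of the smaller ball. Any direction in which $z+w$ sticks out must have an exponentially unlikely correlation with $w$. So $K$ has nearly the volume of the smaller ball and answers queries as that ball does, yet $K-w$ contains all the selected data. Using many independent copies of this construction defeats the advice. Appendix A.2 gives the proof.

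### 4.3 Proof for the Upper Bound

The following two lemmas are proved in Appendix A.1.

**Lemma 4.4 (A few inliers predict the others).** *Let $J$ be a nonempty finite multiset in $\mu+rK$. Draw $y_1,\dots,y_k$ independently and uniformly from $J$, draw $j$ uniformly from $\{1,\dots,k\}$, and let $Y=(y_1,\dots,y_j)$. With probability at least $1/2$, at least half of the points $x\in J$ satisfy $V_r(Y,x)\ge e^{-\lambda d}V_r(Y)$.*

**Lemma 4.5 (Accepted sets).** *Membership in $A_r(Y)$ takes time $\mathrm{poly}(d,k,\log n,\log\kappa)$. With probability $0.99$ over the seed, the following hold for all $r\in\mathcal R_\lambda$ and all tuples $Y$ of at most $k$ samples.*

*(a) $\mathrm{vol}\,A_r(Y)\le5e^{2\lambda d}\,\mathrm{vol}(rK)$.*

*(b) If $Y$ and $x\in X$ lie in a common translate of $rK$, and $V_r(Y,x)\ge e^{-\lambda d}V_r(Y)$, then $x\in A_r(Y)$.*

*Proof of Theorem 4.2.* An output is determined by the seed, $kT+2$ samples, and $O(T\log k+\log\log4\kappa)$ bits. So Lemma 3.3 applies. Assume its conclusions and those of Lemma 4.5.

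A set returned at any radius $r\le r^*$ then has coverage at least $1-\alpha$. Its volume is at most
$$5Te^{2\lambda d}\,\mathrm{vol}(r^*K)\le5Te^{\varepsilon d}\,\mathrm{OPT}.$$
It remains to show that the algorithm returns at $r^*$ if it has not returned earlier.

Put $\Delta=|U|-(\alpha-3\gamma/4)n$. By (1), $|U\cap I|\ge\Delta$. The set $S$ is adequate exactly when $\Delta\le\gamma n/2$. Until then,
$$\frac{|U\cap I|}{|U|}\ge\frac{\Delta}{\Delta+(\alpha-3\gamma/4)n}\ge\frac{\gamma}{2\alpha}.$$
Hence all $k$ points of a trial are inliers with probability at least $(\gamma/2\alpha)^k$. Conditioned on this, they are independent and uniform in $U\cap I$. Lemmas 4.4 and 4.5(b) then show that $A_{r^*}(Y)$ covers half of $U\cap I$ with probability at least $1/2$.

By the choice of $N$, some trial of the round does so, except with probability $1/(100T)$. The chosen set covers at least as many points of $U$, so $\Delta$ is at least halved. Initially $\Delta\le n$, so $S$ becomes adequate within $T$ rounds, except with probability $0.01$.

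The algorithm makes at most $|\mathcal R_\lambda|\,TNn$ membership tests, which gives the stated running time. ∎

## 5 Result for Explicit Norms

Let $A_1,\dots,A_d$ be given symmetric $m\times m$ matrices. Put $\mathcal A(x)=\sum_ix_iA_i$ and $K=\{x:\|\mathcal A(x)\|_{\mathrm{op}}\le1\}$. This class contains spectral-norm balls, ellipsoids, symmetric polytopes and their intersections.

### 5.1 Algorithm

For $\Lambda\succeq0$ define
$$\mathcal E(\Lambda)=\{\theta:\theta\theta^\top\preceq\Lambda\}=\Lambda^{1/2}B,\qquad \Phi(\Lambda)=\sum_{i,j}\Lambda_{ij}A_iA_j,$$
$$e_\Lambda(x)=\min_{\theta\in\mathcal E(\Lambda)}\big(\|x-\theta\|_K-1\big)_+ .$$
The *excess* $e_\Lambda(x)$ measures how far $x$ lies outside $K+\mathcal E(\Lambda)$. The algorithm grows the ellipsoid to reduce the total excess, and then trims the points whose excess remains large. Each growth step is a semidefinite program.

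> **Algorithm 2: Alternating ellipsoid growth and trimming**
>
> **Input:** $X,\gamma,\mathcal A$, a sample $z$ and a radius $r$. **Output:** a convex set.
>
> 1. Replace each sample $x$ by $(x-z)/r$. Set $U\leftarrow X\cap2K$, $\Lambda\leftarrow0$, $J=\lceil\log_2d\rceil$ and $T'=\lceil4J/\gamma\rceil$.
> 2. For $l=0,\dots,J-1$:
>    - Repeat $T'$ times: choose $\Lambda'\succeq0$ with $\Phi(\Lambda')\preceq\mathrm{Id}$ minimizing $\sum_{x\in U}e_{\Lambda+\Lambda'}(x)$, and add it to $\Lambda$.
>    - Remove from $U$ all points with $e_\Lambda(x)>2^{-l-1}$.
> 3. Round the entries of $\Lambda$ to the nearest multiples of $d^{-2}$ and add $\mathrm{Id}/d$. Call the result $\tilde\Lambda$.
> 4. Return $z+r\big(\mathcal E(\tilde\Lambda)+(1+1/d)K\big)$.

The learner runs Algorithm 2 for all $z\in X$ and $r\in\mathcal R_{1/d}$. It keeps an adequate output with the smallest $r$.

**Theorem 5.1 (Operator norms).** *With $\mathrm{poly}(d,m,1/\gamma,\log\kappa)$ samples and time, and with probability $0.9$, this learner outputs a convex set achieving ratio*
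$$\exp\Big(O\big(d^{2/3}\,(\gamma^{-1}\log^2d\,\log2m)^{1/3}\big)\Big).$$

For polytopes, a different program gives a polynomial ratio.

**Theorem 5.2 (Polytopal norms).** *Let $K=\{x:|\langle a_j,x\rangle|\le1\text{ for all }j\le m\}$, with the $a_j$ given. There is a learner that achieves ratio $(md)^{O(1/\gamma^2)}$ with probability $0.9$, using $(md)^{O(1/\gamma^2)}\mathrm{poly}(\log 2\kappa)$ samples and time.*

Both theorems are proved in Appendix B.

## 6 Conclusion

Improper learning gives an approximation scheme in radius for confidence sets of every convex shape. Under oracle access, its exponential dependence on $1/\varepsilon$ is necessary. Our two exponents differ by a factor $\log(1/\varepsilon)$, which we have not removed. The lower bound concerns oracles, and it remains open whether some explicitly described norm is equally hard. We also do not know whether the exponent $2/3$ for operator norms is optimal.

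## A General Convex Body Proofs

### A.1 Upper bound

*Proof of Lemma 4.4.* Draw one more point $y_{k+1}$ from $J$, and let $v_i=V_r(y_1,\dots,y_i)$. This sequence is nonincreasing, and $v_1=(1+\lambda)^d\mathrm{vol}(rK)$.

If $y\in\mu+rK$ and $\theta\in\mu-\lambda rK$, then $y-\theta\in rK+\lambda rK=(1+\lambda)rK$. Hence $v_{k+1}\ge\lambda^d\mathrm{vol}(rK)$. Telescoping gives
$$\mathbb E\log\frac{v_j}{v_{j+1}}\le\frac dk\log\Big(1+\frac1\lambda\Big)\le\frac{\lambda d}4.$$
The logarithm is nonnegative, so Markov's inequality gives $\Pr[v_{j+1}<e^{-\lambda d}v_j]\le1/4$.

Given $Y$, the point $y_{j+1}$ is uniform in $J$. So the expected fraction of $J$ violating the desired inequality is at most $1/4$. A second application of Markov's inequality finishes the proof. ∎

*Proof of Lemma 4.5.*

**The estimator.** Let $Z$ be a tuple of at most $k+1$ points, with first point $z_1$. The function $\theta\mapsto\max_{z\in Z}\|z-\theta\|_K$ is convex and $1$-Lipschitz, and it can be evaluated by bisection. Using Fact C.1, minimize it over $z_1+\kappa rB$ to additive error $\lambda r/2$, and call the result $\theta$.

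Test whether $Z\subseteq\theta+(1+\lambda/2)rK$. If not, set $\hat V_r(Z)=0$. The test passes whenever $Z$ lies in a translate of $rK$. When it passes,
$$\theta+(\lambda r/2)B\ \subseteq\ \Theta_r(Z)\ \subseteq\ \theta+3\kappa rB .$$
Fact C.1 then supplies an estimate $\hat V_r(Z)\in[V_r(Z)/2,V_r(Z)]$, except with a probability $\zeta$ chosen below. We call the exceptional event an *error*.

**Part (b).** If there is no error on $Y$ or on $(Y,x)$, then
$$\hat V_r(Y,x)\ge\tfrac12V_r(Y,x)\ge\tfrac12e^{-\lambda d}V_r(Y)\ge\tfrac12e^{-\lambda d}\hat V_r(Y)>0 .$$

**Part (a).** Suppose there is no error on $Y$. We may assume $\hat V_r(Y)>0$, since otherwise $A_r(Y)$ is empty. Every $x\in A_r(Y)$ with no error on $(Y,x)$ satisfies $V_r(Y,x)\ge\frac14e^{-\lambda d}V_r(Y)$. By Fubini's theorem,
$$\int V_r(Y,x)\,dx=V_r(Y)\,(1+\lambda)^d\,\mathrm{vol}(rK).$$
So these points occupy volume at most $4e^{2\lambda d}\mathrm{vol}(rK)$.

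An error on $(Y,x)$ requires the test to pass, which forces $|x-y_1|\le3\kappa r$. The expected volume of the points $x$ with an error is therefore at most $\zeta(3\kappa)^d\mathrm{vol}(rK)$. This volume exceeds $\mathrm{vol}(rK)$ with probability at most $\zeta(3\kappa)^d$.

**Choice of $\zeta$.** Altogether, (a) or (b) fails with probability at most
$$\zeta\,|\mathcal R_\lambda|\,(n+1)^k\big(n+1+(3\kappa)^d\big).$$
This is at most $0.01$ for some $\zeta$ with $\log(1/\zeta)=O(k\log n+d\log3\kappa)$, which gives the stated running time. ∎

### A.2 Lower bound

Put
$$p=\frac{\gamma}{\alpha+\gamma},\qquad \tau=\sqrt{\log(1/p)},\qquad a=8\varepsilon,\qquad \rho=1-\frac a2,\qquad \sigma=\frac a\tau,$$
$$Q=\lceil p^{-1/(400\varepsilon)}\rceil,\qquad M=Q^3,\qquad L=Q^2,\qquad \eta=4Q^{-9}.$$
If the constant $c$ in Theorem 4.3 is small enough, then $Q$ exceeds any required absolute constant, and
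$$a\le\tfrac13,\qquad Q\ge p^{-3},\qquad Q\ge\frac1{400\varepsilon},\qquad 3\le\tau^2\le\varepsilon d,\qquad 2(M+1)p^{1/(4a)}\le\eta. \tag{2}$$
The last inequality follows from $p^{1/(32\varepsilon)}\le(2/Q)^{12.5}\le Q^{-12}$.

Draw $z_1,\dots,z_M$ uniformly from $B$, and draw $w$ uniformly from the sphere of radius $\sigma\sqrt d$, all independently. Call $z_i$ *selected* if $\langle z_i/|z_i|,w\rangle\in[-2a,-a]$. The resulting *spike* is
$$P=\{\pm w\}\cup\{\pm(z_i+w):z_i\text{ selected}\}.$$
For a compact set $F$, write $h_F(u)=\max_{x\in F}\langle u,x\rangle$.

**Lemma A.1 (Many points are selected).** *At least $2pM$ points are selected, except with probability $e^{-pM/2}$.*

*Proof.* Given $w$, the selections are independent. Each has probability $\Pr[\sqrt d\,u_1\in[\tau,2\tau]]$, where $u$ is a uniform unit vector.

The density of $\sqrt d\,u_1$ is $c_d(1-s^2/d)^{(d-3)/2}$, with $c_d$ bounded below by an absolute constant. On $[\tau,\tau+1/\tau]$ we have $s^2\le\tau^2+3\le d/10$. The selection probability is therefore at least
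$$c_d\,\tau^{-1}e^{-0.6(\tau^2+3)}=\Omega(p^{0.6}/\tau),$$
which exceeds $4p$ for small $p$. A Chernoff bound gives the claim. ∎

**Lemma A.2 (A spike is hidden in every fixed direction).** *For any fixed nonzero $z_1,\dots,z_M\in B$ and any fixed unit vector $u$,*
$$\Pr_w[h_P(u)\ge\rho]\le\eta\qquad\text{and}\qquad\mathbb E_w\,(h_P(u)-\rho)_+\le\eta .$$

*Proof.* Let $\hat z_i=z_i/|z_i|$. Write $u=\cos\phi_i\,\hat z_i+\sin\phi_i\,\xi_i$, where $\xi_i$ is a unit vector orthogonal to $z_i$. Put $\xi_0=u$. None of the $\xi_i$ depends on $w$. Let $s_i=\langle\xi_i,w\rangle$.

If $z_i$ is selected, then $\langle\hat z_i,z_i+w\rangle\in[-2a,1-a]$. By Cauchy–Schwarz, $\langle u,z_i+w\rangle^2\le(1-a)^2+s_i^2$. Also $\langle u,w\rangle=s_0$. Hence
$$h_P(u)^2\le(1-a)^2+\max_{0\le i\le M}s_i^2 .$$

Let $t=\sqrt{a/2}$. Since $\rho^2-(1-a)^2\ge t^2$, the event $h_P(u)\ge\rho$ requires $\max_i|s_i|\ge t$. Moreover, $h_P(u)-\rho\le\max_i|s_i|$.

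The spherical tail bound $\Pr[|s_i|\ge s]\le2e^{-s^2/2\sigma^2}$ gives $\Pr[|s_i|\ge t]\le2p^{1/(4a)}$. Integrating it gives
$$\mathbb E\big[|s_i|\,\mathbf 1\{|s_i|\ge t\}\big]\le2\Big(t+\frac{\sigma^2}{t}\Big)p^{1/(4a)}\le2p^{1/(4a)} .$$
Sum both estimates over $i$ and use (2). ∎

*Proof of Theorem 4.3.* Since $1/p\ge\alpha/\gamma$, it suffices to rule out a learner with budget $Q$. Suppose one exists. By cutting off its computations, we may assume that it respects this budget for every oracle, input and advice string.

**The instances.** Draw $L$ independent spikes $P_1,\dots,P_L$, with vectors $w_j$ and point lists $Z_j$. For $R\subseteq\{1,\dots,L\}$ let
$$K_R=\mathrm{conv}\Big(\rho B\cup\bigcup_{j\in R}P_j\Big),\qquad K=K_{\{1,\dots,L\}} .$$
The body $K$ is symmetric, and $B\subseteq K/\rho\subseteq2\sqrt d\,B$. Rescaling changes neither the homothets nor the information given by the oracle, so we work with $K$.

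Let $\nu_j$ be uniform on $Z_j$, and let $\nu$ be uniform on $B$. Define
$$D_j=(1-\alpha-\gamma)\,\delta_0+(\alpha+\gamma)\,\nu_j ,$$
where $\delta_0$ is the point mass at the origin. These distributions do not depend on the vectors $w_j$.

**A successful output separates $\nu_j$ from $\nu$.** By Urysohn's inequality (Fact C.2),
$$\Big(\frac{\mathrm{vol}\,K}{\mathrm{vol}\,B}\Big)^{1/d}\le\rho+\sum_{j=1}^L\mathbb E_u\,(h_{P_j}(u)-\rho)_+ .$$
By Lemma A.2, the sum has expectation at most $L\eta$. It therefore exceeds $a/4$ with probability at most $4L\eta/a\le800Q^{-6}$.

Together with Lemma A.1, this shows that the following event $\mathcal G$ has probability at least $0.9$: every list has at least $2pM$ selected points, and
$$\mathrm{vol}\,K\le(1-a/4)^d\,\mathrm{vol}\,B\le e^{-2\varepsilon d}\,\mathrm{vol}\,B .$$

The translate $K-w_j$ contains the origin and all selected points of $Z_j$. On $\mathcal G$, its $D_j$-mass is thus at least $1-\alpha+\gamma$, so $\mathrm{OPT}\le\mathrm{vol}\,K$. Consequently, on $\mathcal G$, any set $S$ achieving ratio $e^{\varepsilon d}$ for $D_j$ satisfies
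$$\nu_j(S)\ge p,\qquad \nu(S)\le e^{-\varepsilon d}\le(\gamma/\alpha)^2\le p/4. \tag{3}$$

**A test of success.** Experiment $j$ runs the learner on $D_j$ and obtains a set $S$. It then draws $y_1,\dots,y_Q\sim\nu_j$ and $y'_1,\dots,y'_Q\sim\nu$. The experiment *passes* if
$$\frac1Q\sum_{l=1}^Q\big(\mathbf 1\{y_l\in S\}-\mathbf 1\{y_l'\in S\}\big)\ge\frac p2 .$$
Different experiments use independent randomness. For each $j$, we reuse the same randomness for all advice strings and oracles. The $L$ experiments make at most $L(Q+2Q^2)\le3Q^4$ queries in total.

Fix spikes in $\mathcal G$, and use the oracle for $K$ with the correct advice. By (3) and Hoeffding's inequality, each experiment passes with probability at least $\frac23(1-e^{-Qp^2/32})\ge0.6$, independently of the others. Hence
$$\Pr\big[\text{for some advice string, at least }L/2\text{ experiments pass with oracle }K\big]\ge0.8. \tag{4}$$
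To contradict (4), we fix an advice string and show that this event has probability at most $2\cdot4^{-Q}$ for that string.

**Few spikes are found.** Let *run $R$* consist of all $L$ experiments with the oracle for $K_R$. We assign a direction to each query as follows. An optimization query has its own direction. A nearest-point query $y$ with answer $y'\ne y$ has direction $(y-y')/|y-y'|$. A query point inside $K_R$ has no direction.

Say that run $R$ *exposes* $j\notin R$ if $h_{P_j}(u)\ge\rho$ for one of its directions $u$.

Suppose run $R$ exposes nothing. Since $h_{K_R}(u)\ge\rho$, every other spike lies strictly behind the supporting hyperplane of $K_R$ in each query direction. Every answer for $K_R$ is then also the answer for $K$. By induction on the queries, run $R$ coincides with the run using the oracle for $K$.

Start with $R=\emptyset$. While run $R$ exposes some index, add the least such index to $R$. If $Q$ additions occur, then there are distinct $j_1,\dots,j_Q$ such that run $\{j_1,\dots,j_{t-1}\}$ exposes $j_t$ for every $t$.

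Fix such a sequence, and condition on all randomness except the vectors $w_j$. The first $t-1$ of these events, and the directions of run $\{j_1,\dots,j_{t-1}\}$, are determined by $w_{j_1},\dots,w_{j_{t-1}}$. By Lemma A.2, the $t$-th event has conditional probability at most $3Q^4\eta$. A union bound over sequences shows that $Q$ additions occur with probability at most
$$(L\cdot3Q^4\eta)^Q=(12Q^{-3})^Q\le4^{-Q}.$$
Outside this event, the run with oracle $K$ equals run $R$ for some $R$ with $|R|<Q$.

**Few experiments pass without their spike.** Fix $R$ with $|R|<Q$, and condition on $(w_j,Z_j)_{j\in R}$. In run $R$, the experiments $j\notin R$ are independent.

Such an experiment reads $Z_j$ at no more than $2Q$ random indices. These are distinct except with probability $2Q^2/M\le0.1$. Given distinct indices, the points $y_l,y'_l$ are independent draws from $\nu$, and they are independent of $S$. The test then passes with probability at most $e^{-Qp^2/8}\le0.1$. So each experiment $j\notin R$ passes with probability at most $0.2$.

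Since $|R|\le0.1L$, having $L/2$ passes requires $0.4L$ passes outside $R$. By Hoeffding's inequality, this has probability at most $e^{-0.08L}$. A union bound over $R$ gives $(L+1)^Qe^{-0.08L}\le4^{-Q}$.

This proves the bound $2\cdot4^{-Q}$ for a fixed advice string. There are fewer than $2^{Q+1}$ strings, so the probability in (4) is at most $4\cdot2^{-Q}$, a contradiction. ∎

## B Handling Explicit Norms

Both learners try all pairs $(z,r)\in X\times\mathcal R_{1/d}$ and keep an adequate output with the smallest $r$. In each proof we bound the volume of every output by a multiple of $\mathrm{vol}(rK)$. We then show that the output is adequate when $z\in I$ and $r=r^*$. By Lemma 3.4, passing from $\mathrm{vol}(r^*K)$ to $\mathrm{OPT}$ costs only a factor $e$.

For that pair, after the change of variables $x\mapsto(x-z)/r$, symmetry of $K$ gives a center $\mu$ with
$$I\subseteq\mu+K,\qquad\|\mu\|_K\le1,\qquad I\subseteq2K. \tag{5}$$

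### B.1 Operator norms

*Proof of Theorem 5.1.* If $\Lambda=\sum_iu_iu_i^\top$, then $\Phi(\Lambda)=\sum_i\mathcal A(u_i)^2$. So $\Phi$ is linear and preserves the semidefinite order.

**Few inliers are trimmed.** Assume (5). Let
$$F(\Lambda)=\sum_{x\in U}e_\Lambda(x),\qquad F_I(\Lambda)=\sum_{x\in U\cap I}e_\Lambda(x).$$
The choice $\Lambda'=\mu\mu^\top$ is feasible, because $\Phi(\mu\mu^\top)=\mathcal A(\mu)^2\preceq\mathrm{Id}$. The ellipsoid $\mathcal E(\Lambda+\mu\mu^\top)$ contains both $\mu$ and $\mathcal E(\Lambda)$. This choice therefore removes the excess of every inlier and increases no other excess. Hence each growth step lowers $F$ by at least the current value of $F_I$.

At the start of phase $l$, every point of $U$ has excess at most $2^{-l}$, so $F\le2^{-l}n$. Since $F_I$ never increases, after $T'$ steps we have $F_I\le2^{-l}n/T'$. The trimming step thus removes at most $2n/T'$ inliers.

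Over all phases, at most $2Jn/T'\le\gamma n/2$ inliers are removed. The rest have excess at most $2^{-J}\le1/d$. Rounding gives $\Lambda\preceq\tilde\Lambda\preceq\Lambda+2\,\mathrm{Id}/d$, so these inliers lie in the output. By (1), the output is adequate.

**The volume is small.** Since $B\subseteq K$, we have $\|A_i\|_{\mathrm{op}}\le1$, and so $\Phi(\mathrm{Id})\preceq d\,\mathrm{Id}$. In every run, therefore, $\Phi(\tilde\Lambda)\preceq(JT'+2)\,\mathrm{Id}$. By Fact C.3(a), a standard Gaussian vector $g$ satisfies
$$\mathbb E\|\tilde\Lambda^{1/2}g\|_K\le\ell:=\sqrt{2(JT'+2)\log2m}.$$
By Fact C.3(b), $\mathcal E(\tilde\Lambda)$ is covered by $\exp(C\ell^2/t^2)$ translates of $tK$. So the output has volume at most
$$\exp(C\ell^2/t^2)\,(1+1/d+t)^d\,\mathrm{vol}(rK).$$
Take $t=(\ell^2/d)^{1/3}$. Since $JT'=O(\gamma^{-1}\log^2d)$, this gives the claimed ratio.

**Generalization.** Every $\theta\in\mathcal E(\tilde\Lambda)$ has $\|\theta\|_K^2\le\|\Phi(\tilde\Lambda)\|_{\mathrm{op}}$. Hence $\|\tilde\Lambda\|_{\mathrm{op}}\le\kappa^2(JT'+2)$. An output is thus determined by three samples and $O(d^2\log(d\kappa/\gamma))$ bits, and Lemma 3.3 applies. ∎

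### B.2 Polytopal norms

*Proof of Theorem 5.2.* Let $i=(j,t)$ range over $j\le m$ and over the multiples $t$ of $1/d$ in $[-1,1]$. There are $\bar m=m(2d+1)$ such indices. For a point $x$, let $c_i(x)$ be the sign of $\langle a_j,x\rangle-t$ if $|\langle a_j,x\rangle-t|>1$, and let $c_i(x)=0$ otherwise. For $b\in\{\pm1\}^{\bar m}$ define the polytope
$$C_b=\{x\in2K:\ c_i(x)\in\{0,b_i\}\text{ for all }i\}.$$

**Every $C_b$ is small.** Suppose $x,x'\in C_b$ and $\langle a_j,x-x'\rangle>2+1/d$. The interval $(\langle a_j,x'\rangle+1,\ \langle a_j,x\rangle-1)$ lies in $[-1,1]$ and has length more than $1/d$, so it contains a grid point $t$. Then $c_{(j,t)}(x)=1$ and $c_{(j,t)}(x')=-1$, which is impossible.

Hence $C_b-C_b\subseteq(2+1/d)K$. By Fact C.2,
$$\mathrm{vol}\,C_b\le\Big(1+\frac1{2d}\Big)^d\mathrm{vol}\,K\le2\,\mathrm{vol}\,K .$$

**One round of covering.** Let $U$ be the uncovered samples in $2K$. Solve the following semidefinite program in unit vectors $u_i,v_x$ and numbers $\rho_x\in[0,1]$:
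$$\text{maximize }\sum_{x\in U}\rho_x\quad\text{subject to}\quad c_i(x)\langle u_i,v_x\rangle\ge\rho_x\ \text{ whenever }c_i(x)\ne0 .$$

Assume (5), and let $b^*_{(j,t)}$ be the sign of $\langle a_j,\mu\rangle-t$, with ties broken arbitrarily. Then $I\subseteq C_{b^*}$. Take $u_i=b_i^*e_1$. Take $(v_x,\rho_x)=(e_1,1)$ for inliers and $(e_2,0)$ for all other points. This solution is feasible and has value $|U\cap I|$.

While the current cover is not adequate, (1) gives $|U\cap I|>\gamma n/2$. So in an optimal solution, at least $\gamma n/4$ points have $\rho_x\ge\gamma/4$. Call these points *marked*.

Draw a standard Gaussian vector $g$ and put $b_i=\mathrm{sign}\langle u_i,g\rangle$. For a marked point $x$, write $g=g_0v_x+g'$ with $g'\perp v_x$, and let $s=\sqrt{2\log2\bar m}$. With probability at least $1/2$, we have $c_i(x)\langle u_i,g'\rangle\ge-s$ for all $i$. If the independent variable $g_0$ also exceeds $4s/\gamma$, then $x\in C_b$. Thus
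$$\Pr[x\in C_b]\ \ge\ q:=\tfrac12\Pr[g_0>4s/\gamma]\ =\ \bar m^{-O(1/\gamma^2)} .$$

Add $\lceil q^{-1}\log(2000/\gamma)\rceil$ independently drawn sets $C_b$ to the cover. Each marked point is missed with probability at most $\gamma/2000$. By Markov's inequality, at least $\gamma n/8$ new points are covered, except with probability $\gamma/1000$.

**The full cover.** Run $\lceil8/\gamma\rceil$ rounds. Under (5), the cover becomes adequate with probability at least $0.99$. In every run it consists of $\bar m^{O(1/\gamma^2)}$ polytopes, each of volume at most $2\,\mathrm{vol}(rK)$ in the original coordinates. It is determined by three samples and $\bar m^{O(1/\gamma^2)}+O(\log\log4\kappa)$ bits, so Lemma 3.3 applies. ∎

## C Auxiliary Lemmas

*Proof of Lemma 3.3.* Inequality (1) follows from Hoeffding's inequality for the fixed set $H^*$.

Now fix the seed, the $s$ indices and the $b$ bits, and let $S$ be the resulting set. The remaining samples are independent of $S$. Hence
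$$|X\cap S|\le s+nD(S)+\gamma n/8,$$
except with probability $e^{-\gamma^2n/32}$. Take a union bound over the at most $n^s2^b$ choices, and use $s\le\gamma n/8$. ∎

*Proof of Lemma 3.4.* Let $r_I$ be the least radius of a homothet containing $I$, so that $\mathrm{vol}(r_IK)\le\mathrm{OPT}$. Let $\Delta$ be the Euclidean diameter of $I$. From $B\subseteq K\subseteq\kappa B$ we get $\Delta/(2\kappa)\le r_I\le\Delta$. So $\mathcal R_\lambda$ contains some $r^*\in[r_I,(1+\lambda)r_I]$. ∎

**Fact C.1 (Optimization and volume [GLS88, DFK91]).**

(a) A $1$-Lipschitz convex function with an approximate evaluation oracle can be minimized over a ball of radius $R$, to additive error $\delta<R$, in time $\mathrm{poly}(d,\log(2R/\delta))$.

(b) Let $F$ be a convex body with a membership oracle, and let $\theta,R_1,R_2$ with $\theta+R_1B\subseteq F\subseteq\theta+R_2B$ be given. A number in $[\mathrm{vol}(F)/2,\mathrm{vol}(F)]$ can be computed with probability $1-\zeta$ in time $\mathrm{poly}(d,\log(2R_2/R_1),\log(1/\zeta))$.

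**Fact C.2 (Urysohn and Brunn–Minkowski [Sch14]).** Let $F$ be a nonempty compact convex set, and let $u$ be a uniform unit vector. Then
$$(\mathrm{vol}\,F/\mathrm{vol}\,B)^{1/d}\le\mathbb E_u\,h_F(u)\qquad\text{and}\qquad\mathrm{vol}(F-F)\ge2^d\,\mathrm{vol}\,F .$$

**Fact C.3 (Gaussian estimates).** Let $g$ be a standard Gaussian vector.

(a) *(Matrix Khintchine [Tro15].)* For symmetric $m\times m$ matrices $B_i$,
$$\mathbb E\Big\|\sum_ig_iB_i\Big\|_{\mathrm{op}}\le\sqrt{2\log2m}\ \Big\|\sum_iB_i^2\Big\|_{\mathrm{op}}^{1/2}.$$

(b) *(Dual Sudakov [PT86].)* Let $K$ be a symmetric convex body, $W$ a linear map and $t>0$. Then $WB$ is covered by at most $\exp\big(C(\mathbb E\|Wg\|_K/t)^2\big)$ translates of $tK$.
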